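\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal A}\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}\newcommand{\E}{\mathbb E}
\newcommand{\dE}{d_{\rm E}}\newcommand{\da}{d_{\rm a}}
\newcommand{\hX}{\mathfrak h_{\mathcal X}}
\newcommand{\eact}{\epsilon_{\rm act}}\newcommand{\tO}{\widetilde O}

\title{Feature-Free Elliptical Bonuses and the Role of Domain Entropy\\
in Structured Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

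\begin{document}
\maketitle

\begin{abstract}
An optimistic critic that reuses its data pays for the number of exploration
bonuses it can produce. For general critic classes, the known bounds on this
number involve the metric entropy of the state-action domain. We ask whether
the eluder dimension $d$ already controls this entropy, and whether the entropy
is needed at all. We show that its worst-case value at resolution $\rho$ is
$\widetilde\Theta(d+\sqrt d/\rho)$, so it can be polynomial in $1/\rho$ even
when $d$ is constant. We then remove it. In every class $\cF$, the confidence
width is dominated by a root sum of squares of $\tO(d)$ differences of critics,
and a Gibbs distribution over such lists satisfies an elliptical potential
lemma. This gives valid bonuses that obey the usual cumulative width bound and
come from a family of logarithmic size $\tO(d\log|\cF|)$. That size is optimal
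up to logarithms, and it improves on sensitivity sampling by the full
domain-entropy factor. For online constrained MDPs, we obtain last-iterate
guarantees under general function approximation that contain no domain entropy
and lose nothing in dimension against the tailored linear analysis.
\end{abstract}

\section{Introduction}

A constrained Markov decision process (CMDP) asks for a policy with high reward
that meets given safety or resource requirements \citep{altman}. When the state
space is large and the model is unknown, the learner must generalise across
states and must also explore. Optimistic actor-critic methods do both by
fitting a critic and adding a bonus to it. The bonus at one stage enters the
regression targets of the preceding stage, and both are computed from the same
trajectories. The confidence radius therefore grows with the logarithm of the
number of possible bonuses.

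For linear critics this cost is well understood. The elliptical bonus is
described by one matrix, and the log-determinant potential bounds its sum along
any sequence of observations \citep{abbasi,jin20}. For a general class $\cF$,
\citet{wang} instead describe the bonus by a weighted subsample of the data,
and \citet{kong} maintain that subsample online. With eluder dimension $d$ and
critic entropy $\ell$, it contains $\tO(d\ell)$ points. Each point is rounded to
a cover of the state-action domain, of logarithmic size $\hX$. The resulting
family of bonuses has logarithmic size $\tO(d\ell\,\hX)$.

\citet{tran} recently used this construction to prove last-iterate guarantees
for online CMDPs. They observed that $\ell$ need not be a separate parameter,
since a theorem of \citet{hanneke} bounds it by the eluder dimension. This
leaves $\hX$ as the only other measure of critic complexity in their result. It
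is also the reason why their general bound, applied to linear critics, has one
more power of the dimension than their linear bound.

Our approach is to read an eluder sequence backwards. Such a sequence is a
nearly triangular matrix whose rows are differences of critics and whose
columns are points, and the transpose is nearly triangular as well. The eluder
dimension therefore limits how many critics can each be new relative to the
earlier ones. This lets us describe a bonus by a short list of critics, with no
data points in the description.

\textbf{Contributions.}
We ask whether \textit{domain entropy is an independent source of complexity
once the eluder dimension is bounded}. Our answer has three parts.

\textit{First}, we determine the largest domain entropy compatible with eluder
dimension $d$. At resolution $\rho$ it is $d+\sqrt d/\rho$, up to one
logarithmic factor. The second term disappears for star-shaped classes.

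\textit{Second}, we construct elliptical bonuses for arbitrary classes and prove
an elliptical potential lemma for them. The family has logarithmic size
$\tO(d\ell)$, and we prove a matching lower bound. The construction is
randomised and applies when the policy is fixed before the bonus is drawn, as
in an actor-critic method. A deterministic version, with no such restriction,
has logarithmic size $\tO(d\ell^2)$.

\textit{Third}, we remove $\hX$ from both the on- and off-policy last-iterate
guarantees of \citet{tran}. For linear critics, the general bounds then agree
with their tailored linear bounds.

Appendix~\ref{app:related} discusses earlier work, and Table~\ref{tab} compares
the bonus families.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\mu(f)=\E_{x\sim\mu}[f(x)]$. Logarithms are
natural unless a base is shown, $C$ denotes a universal constant, and $\tO$ and
$\widetilde\Theta$ hide polylogarithmic factors. For a finite multiset $Z$, let
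$\|g\|_Z^2=\sum_{x\in Z}g(x)^2$.

\paragraph{Function classes and complexity.}
Let $\cF\subseteq[0,1]^{\cX}$ and $\cG=\{f-f':f,f'\in\cF\}$. Points
$x_1,\dots,x_n$ form a \emph{$t$-eluder sequence} if, for every $i$, some
$g_i\in\cG$ satisfies
\[
|g_i(x_i)|>t,\qquad \sum_{j<i}g_i(x_j)^2\le t^2 .
\]
The eluder dimension $\dE(\cF,\rho)$ is the greatest length of such a sequence
over all $t\ge\rho$ \citep{russo}. We assume that it is finite wherever it
appears. Let $\cN_\infty(\rho,\cF)$ be the internal sup-norm covering number.
The \emph{domain entropy} is
\[
\hX(\rho)=\log\cN(\rho,\cX,d_{\cF}),\qquad
d_{\cF}(x,x')=\sup_{f\in\cF}|f(x)-f(x')| .
\]
The class is \emph{star-shaped} if there is $f_0\in\cF$ with
$f_0+\theta(f-f_0)\in\cF$ for all $f\in\cF$ and $\theta\in[0,1]$. Every convex
class has this property.

\paragraph{Bonuses.}
Fix a radius $\alpha\ge0$. The confidence width of data $Z$ is
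\[
w_Z(x)=\sup\{|g(x)|:g\in\cG,\ \|g\|_Z^2\le\alpha\}.
\]
A bonus $b$ is \emph{valid} for $Z$ if $b\ge w_Z$ on all of $\cX$. For a sequence
$x_1,x_2,\dots$, write $Z_k=\{x_1,\dots,x_k\}$. The counting argument of
\citet{russo} gives the benchmark
\begin{equation}
\sum_{k=1}^K w_{Z_{k-1}}(x_k)^2
\le K\rho^2+\tO\bigl(\dE(\cF,\rho)(\alpha+1)\bigr).
\label{eq:benchmark}
\end{equation}
We seek valid bonuses that obey a bound of this form and belong to a small
family fixed in advance.

\section{Domain Entropy under Bounded Eluder Dimension}
\label{sec:entropy}

The critic entropy is at most the eluder dimension times a logarithm, at a
slightly finer scale \citep[Theorem~14]{hanneke}. For the domain entropy, the
corresponding bound needs an additional term.

\begin{theorem}[Worst-case domain entropy]
\label{thm:entropy}
Let $0<\rho\le1/6$.
\begin{enumerate}
\item[(i)] For any $\cF\subseteq[0,1]^{\cX}$, put $d=1\vee\dE(\cF,\rho/8)$ and
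$\kappa=\lceil8\sqrt d/\rho\rceil$. Then
\[
\hX(\rho)\le(d+\kappa)\log\kappa .
\]
\item[(ii)] If $\cF$ is star-shaped, then
$\hX(\rho)\le(d+3+2\log_2\kappa)\log\kappa$.
\item[(iii)] For every integer $d\ge9$, some finite class has eluder dimension
at most $d$ at every scale and
\[
\hX(\rho)\ge\frac1{200}\Bigl(d+\frac{\sqrt d}{\rho}\Bigr).
\]
\item[(iv)] There is one class, with eluder dimension at most $4$ at every
scale, such that $\cN_\infty(\rho,\cF)\le1+1/\rho$ and
$\hX(\rho)\ge\lfloor1/(12\rho)\rfloor\log2$ for all $\rho\le1/6$.
\end{enumerate}
\end{theorem}

Part (i) shows that the finite state-action cover assumed by
\citet[Assumption~2]{wang} exists automatically. Parts (iii) and (iv) show that
using it can be expensive. The class in (iv) is a one-parameter generalised
linear model whose known link function varies with the state.

To see the cost, consider the off-policy bound of \citet{tran} with an exact
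actor. It is of order $\hX(\nu)\epsilon^{-6}$ at target accuracy $\epsilon$,
where $\nu=\widetilde\Theta(\epsilon^6)$. For the class in (iv), the best rate it
gives uniformly over finite state spaces is thus $\tO(\epsilon^{-12})$. To
recover $\epsilon^{-6}$, we change the bonus.

\section{Master Bonus and Analysis}
\label{sec:master}

In this section $\cF$ is finite; Section~\ref{sec:cmdp} applies the results to a
cover. The domain $\cX$ is arbitrary. Fix $\rho\in(0,1/2)$ and set
\begin{equation}
d=1\vee\dE(\cF,\rho),\qquad \ell=\log(e|\cF|),\qquad
D=2d\lceil\log_2(1/\rho)\rceil .
\label{eq:params}
\end{equation}

\paragraph{Elliptical bonuses without features.}
An \emph{ensemble} is a finite, possibly empty list $E=(g_1,\dots,g_m)$ in $\cG$.
Define
\[
s_E(x)=\sum_{i=1}^m g_i(x)^2,\qquad
b_E(x)=\min\Bigl\{1,\sqrt{\rho^2+8s_E(x)}\Bigr\}.
\]
For linear functions $g_i=\langle\phi,\theta_i\rangle$, the sum $s_E$ is a
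quadratic form in $\phi$. It is the square of the usual elliptical bonus when
the $\theta_i$ are the semi-axes of the confidence ellipsoid.

We say that $g$ \emph{escapes} $E$ if $|g(x)|>b_E(x)$ for some $x$. An ensemble
is \emph{admissible} if every $g_j$ escapes $(g_1,\dots,g_{j-1})$. Let $\cT$ be
the set of admissible ensembles. It depends on neither the data nor $\alpha$.

\begin{lemma}[Admissible ensembles are short]
\label{lem:depth}
Every admissible ensemble has length at most $D$. Consequently, every
$\mathcal C\subseteq\cG$ contains the entries of an admissible ensemble $E$ with
$\sup_{g\in\mathcal C}|g|\le b_E$ on $\cX$. Both statements also hold for
infinite classes.
\end{lemma}

\paragraph{Master algorithm.}
Lemma~\ref{lem:depth} already gives a valid bonus. However, that bonus may
exceed the width by a factor of order $\sqrt D$ at some points, and future
observations may fall on exactly those points. We avoid this loss by
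randomising the ensemble. Define
\begin{equation}
\mathrm{wt}_Z(E)=\prod_{g\in E}e^{\alpha+1-\|g\|_Z^2},\qquad
\Psi(Z)=\sum_{E\in\cT}\mathrm{wt}_Z(E),\qquad
p_Z(E)=\frac{\mathrm{wt}_Z(E)}{\Psi(Z)} .
\label{eq:gibbs}
\end{equation}
Let $q_Z$ be $p_Z$ conditioned on $b_E$ being valid for $Z$.
Algorithm~\ref{alg} samples from $q_Z$.

\begin{algorithm}[h]
\caption{$\mathrm{EnsembleBonus}(\cF,Z,\alpha,\rho)$}
\label{alg}
\begin{algorithmic}[1]
\REPEAT
\STATE Draw $E$ from the distribution $p_Z$ in \eqref{eq:gibbs}.
\UNTIL{no $g\in\cG$ with $\|g\|_Z^2\le\alpha$ escapes $E$}
\STATE \textbf{Output}: $b_E$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Elliptical potential lemma for general classes]
\label{thm:master}
Let $\Xi=D(\alpha+2\ell+1)$.
\begin{enumerate}
\item[(i)] \textbf{Size and validity:} $\log|\cT|\le2D\ell$. For every $Z$, a
draw from $p_Z$ is valid with probability at least $1-1/e$.
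\item[(ii)] \textbf{Cumulative cost:} for every sequence $x_1,\dots,x_K$,
\begin{equation}
\sum_{k=1}^K\E_{E\sim q_{Z_{k-1}}}\bigl[b_E(x_k)^2\bigr]\le K\rho^2+21\,\Xi .
\label{eq:potential}
\end{equation}
\item[(iii)] \textbf{Deterministic version:} there is a map
$Z\mapsto b_Z^\dagger$ into a family of logarithmic size at most $8D\ell^2$
such that $b_Z^\dagger$ is valid for $Z$ and, for every sequence,
$\sum_{k\le K}b^\dagger_{Z_{k-1}}(x_k)^2\le2K\rho^2+42\,\Xi$.
\end{enumerate}
\end{theorem}

The usual least-squares radii satisfy $\alpha\gtrsim\ell$, and then
\eqref{eq:potential} matches \eqref{eq:benchmark} up to logarithms. In the
proof, $-\log\Psi$ takes the place of the log-determinant. The factor
$e^{\alpha+1}$ favours long lists, which forces validity. The factors
$e^{-\|g\|_Z^2}$ make $\Psi$ fall whenever the expected bonus at a new
observation is large.

\paragraph{On- and off-policy guarantees.}
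Policy evaluation needs the mean bonus under the current policy.

\begin{corollary}[Width certificates]
\label{cor:cert}
Each statement holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Let $Z$ consist of $N$ independent draws from $\mu$, and let $E$ be
given by Lemma~\ref{lem:depth} for $\mathcal C=\{g\in\cG:\|g\|_Z^2\le\alpha\}$.
Then
\[
\mu(b_E^2)\le\rho^2+16D\bigl(\alpha+2\ell+\log(1/\delta)\bigr)/N .
\]
\item[(ii)] Let $\mu_k$ be determined by the history before round $k$. Suppose
that, given this history, $x_k\sim\mu_k$ and $E_k\sim q_{Z_{k-1}}$. Then
\[
\sum_{k=1}^K\mu_k(b_{E_k}^2)\le3K\rho^2+60\,\Xi+4\log(2/\delta).
\]
\end{enumerate}
\end{corollary}

\paragraph{Optimality.}
The size $\tO(d\ell)$ cannot be improved, even if we ask only for a cumulative
cost below a constant fraction of $K$.

\begin{theorem}[Lower bound on bonus families]
\label{thm:lower}
Let $p\ge8$ be even, let $m\ge1$, and put $d=mp$. There is a class with eluder
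dimension at most $d$ and $|\cF|\le m2^p$ for which the following holds. Suppose
that a possibly randomised rule maps $x_1,\dots,x_{k-1}$ to a valid bonus $b_k$
in a fixed family $\cW$. Suppose also that, for some $K$,
$\E\sum_{k\le K}b_k(x_k)^2\le K/4$ for every i.i.d.\ sequence. Then
\[
\log_2|\cW|\ge dp/16-1 .
\]
\end{theorem}

For $p\ge\log_2m$ we have $\ell=O(p)$, so the lower bound is $\Omega(d\ell)$.

\section{Last-Iterate Convergence with General Function Approximation}
\label{sec:cmdp}

We now place these bonuses in the regularised policy-gradient primal-dual
method (RPGPD) of \citet{tran}. Only the bonus changes.

\paragraph{Episodic CMDPs.}
The state and action spaces $\cS,\cA$ are finite, $\cX=\cS\times\cA$, the horizon
is $H$, the kernels are $P_h$, and the initial state $s_1$ is fixed. Rewards and
$I\ge1$ utilities are observed in $[0,1]$, with means $r_h$ and $u_{i,h}$. Let
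$V_r^\pi$ and $V_{u_i}^\pi$ be their expected totals. A policy $\pi^\star$
maximises $V_r^\pi$ subject to $V_{u_i}^\pi\ge c_i$, where $c\in[0,H]^I$. Define
\[
\mathrm{Err}(\pi)=\max\Bigl\{0,\ V_r^{\pi^\star}-V_r^\pi,\
\max_{i\in[I]}\,(c_i-V_{u_i}^\pi)\Bigr\}.
\]
The critic has components $j\in\{r,u_1,\dots,u_I,\psi\}$, where $\psi$ denotes
entropy. Put $y_{r,h}=r_h$, $y_{u_i,h}=u_{i,h}$ and $y_{\psi,h}=0$. The class
$\cF_{j,h}$ takes values in $[0,B_{j,h}]$, where $B_{\psi,h}=(H-h)\log|\cA|$ and
$B_{j,h}=H+1-h$ otherwise.

\paragraph{The primal-dual loop.}
The actor is $\pi_h^k(a\mid s)\propto\exp\langle\varphi(s,a),\omega_h^k\rangle$,
with $\varphi(s,a)\in\mathbb R^{\da}$. Start from $\omega^1=0$ and $\lambda_1=0$.
At iteration $k<K$, the on-policy mode uses $N$ fresh trajectories of $\pi^k$.
The off-policy mode adds one trajectory of $\pi^k$ to all earlier ones.

Set $V_{j,H+1}^k=0$ and work backwards in $h$. Let $\widehat f_{j,h}^k$ be the
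least-squares fit in $\cF_{j,h}$, on the stage-$h$ data, to the observed value of
$y_{j,h}$ plus $V_{j,h+1}^k(s_{h+1})$. Given a bonus $b_{j,h}^k\ge0$, set
\[
Q_{j,h}^k=\min\{\widehat f_{j,h}^k+b_{j,h}^k,\,B_{j,h}\}
-\mathbf 1\{j=\psi\}\log\pi_h^k,\qquad
V_{j,h}^k(s)=\E_{a\sim\pi_h^k(\cdot\mid s)}Q_{j,h}^k(s,a).
\]
With stepsize $\eta$ and temperature $\tau$, the actor fits its logit increment
to $\eta Q_h^k$, where
$Q_h^k=Q_{r,h}^k+\sum_i\lambda_{k,i}Q_{u_i,h}^k+\tau Q_{\psi,h}^k$. The dual
update is
\[
\lambda_{k+1,i}=\operatorname{proj}_{[0,\lambda_{\max}]}
\bigl[(1-\eta\tau)\lambda_{k,i}-\eta(V_{u_i,1}^k(s_1)-c_i)\bigr].
\]

\begin{assumption}[Slater condition, value closeness and actor accuracy]
\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] Some policy has $V_{u_i}^\pi\ge c_i+\xi$ for all $i$, with
$\xi\in(0,1]$.
\item[(ii)] $y_{j,h}+P_hV\in\cF_{j,h}$ whenever $V$ takes values in $[0,H-h]$
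(for $j\ne\psi$) or in $[0,(H-h)\log|\cA|]$ (for $j=\psi$).
\item[(iii)] On every run and for all $k,h,s$, the residual
$\langle\varphi(s,a),\omega_h^{k+1}-\omega_h^k\rangle-\eta Q_h^k(s,a)$ varies by
at most $\eta\eact$ as $a$ ranges over $\cA$.
\end{enumerate}
\end{assumption}

These are the conditions used by \citet{tran}, who derive (iii) from a coreset
assumption. As in their work, (iii) concerns the critics that the algorithm
produces, so $\eact$ can depend on the choice of bonus.

\paragraph{Ensemble policy evaluation.}
Put $L=\log(e|\cA|)$, $B=HL$, $\lambda_{\max}=2HL/\xi$ and $R=4IHL/\xi$. For a
target accuracy $\epsilon$, set
\begin{equation}
\tau=\min\Bigl\{1,\max\Bigl\{\frac{\xi\epsilon}{HL},
\Bigl(\frac{H^2\xi^2\eact}{L^2}\Bigr)^{1/3}\Bigr\}\Bigr\},\qquad
\rho=\frac{\tau\epsilon^2}{R^2H^5},
\label{eq:tau}
\end{equation}
and then
\[
d=1\vee\max_{j,h}\dE(\cF_{j,h},B\rho),\qquad \nu=\frac{\rho^2}{d},\qquad
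\ell=\max_{j,h}\log\bigl(e\,\cN_\infty(B\nu,\cF_{j,h})\bigr).
\]
Up to constants, these resolutions are no finer than those of \citet{tran}.

Apply Section~\ref{sec:master} to a minimal internal $B\nu$-cover of $\cF_{j,h}$,
divided by $B$, and use
\begin{equation}
b_{j,h}^k=B\,(b_E+2\nu).
\label{eq:bonus}
\end{equation}
In the on-policy mode, $E$ is the ensemble of Corollary~\ref{cor:cert}(i) for the
stage-$h$ points of the batch. In the off-policy mode, $E$ is drawn afresh by
Algorithm~\ref{alg} from the stage-$h$ points of the first $k-1$ trajectories.

\begin{theorem}[Last-iterate guarantees without domain entropy]
\label{thm:cmdp}
Let $\epsilon,\delta\in(0,1)$, let Assumption~\ref{ass} hold, and choose
$\alpha,\eta,K,N$ as in Appendix~\ref{app:cmdp}. In either mode, with
probability at least $1-\delta$,
\[
\mathrm{Err}(\pi^K)=\tO\bigl(\epsilon+H^{5/3}\xi^{-1/3}\eact^{1/3}\bigr).
\]
The on-policy and off-policy episode counts are, respectively,
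\[
NK=\tO\Bigl(\frac{d^2\ell\,I^6H^{22}}{\xi^6\epsilon^6\tau^4}\Bigr),
\qquad
K=\tO\Bigl(\frac{d\,(d\ell+\da)\,I^4H^{14}}{\xi^4\epsilon^4\tau^2}\Bigr).
\]
\end{theorem}

Let $\dE\ge1$ bound the eluder dimensions at scale $B\nu/6$. Then $d\le\dE$, and
$\ell=\tO(\dE)$ by Hanneke's theorem in the form given by
\citet[Appendix~E]{tran}. Their complexity factors therefore improve as follows,
with all other factors unchanged:
\[
\dE^3\,\hX\ \longrightarrow\ \dE^3\quad\text{(on-policy)},\qquad
\dE(\dE^2\,\hX+\da)\ \longrightarrow\ \dE(\dE^2+\da)\quad\text{(off-policy)}.
\]
For linear critics of dimension $d_{\rm c}$, these become $d_{\rm c}^3$ and
$d_{\rm c}(d_{\rm c}^2+\da)$, the factors in their linear theorem. For the class
of Theorem~\ref{thm:entropy}(iv) and an exact actor, the off-policy rate
improves from $\tO(\epsilon^{-12})$ to $\tO(\epsilon^{-6})$.

\section{Conclusion}

Bounded eluder dimension allows a domain entropy of order $d+\sqrt d/\rho$, but
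optimistic policy evaluation does not have to pay for it. Sums of squares of
$\tO(d)$ critic differences form a bonus family of optimal size, and they give
general classes the same last-iterate bounds as linear ones. Our results are
statistical. Evaluating a bonus takes at most $2D$ critic evaluations, but we
sample from \eqref{eq:gibbs} only by enumeration. We also leave open whether a
deterministic rule can attain logarithmic size $\tO(d\ell)$.

\subsection*{AI use statement}
This manuscript, including its proofs, was produced by an AI system.

\appendix

\section{Related Works}
\label{app:related}

\begin{table}[h]
\centering
\caption{Bonus families for general critic classes. Here $d$ is the eluder
dimension, $\ell$ the critic entropy and $\hX$ the domain entropy, each at the
resolution used in the corresponding work.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & Logarithmic size & Uses a domain cover\\
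\midrule
\citet{wang}, \citet{kong} & $\tO(d\ell\,\hX)$ & yes\\
\citet{tran} & $\tO(d^2\,\hX)$ & yes\\
\midrule
\textbf{This work (deterministic)} & $\tO(d\ell^2)$ & no\\
\textbf{This work (randomised)} & $\tO(d\ell)$ & no\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & $\Omega(d\ell)$ & \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Bonuses with a domain cover.}
The bonuses of \citet{wang}, \citet{kong} and \citet{tran} lie between two
confidence widths at every point. Ours satisfy the lower inequality and replace
the upper one by a cumulative bound, which is what policy evaluation needs.
\citet{voql} use the same subsampling tools for unconstrained regret and move
the domain entropy to a lower-order term.

\paragraph{Methods that avoid counting bonuses.}
\citet{golf} enforce optimism only at the initial state and use no bonus. They
and \citet{voql} obtain unconstrained regret with leading dependence
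$\sqrt{d\ell}$, for their respective versions of the eluder dimension, and we
claim no improvement on those rates. With fresh on-policy batches, one can also
split the batch across stages, as in \citet{liu}. Our main case is off-policy
evaluation with pointwise optimism and full reuse of the data.

\paragraph{Spanners and ensembles.}
For linear classes, statements like Lemma~\ref{lem:depth} follow from
barycentric or volumetric spanners \citep{awerbuch,hazan}. \citet{ash}
approximate the linear elliptical bonus by an ensemble, and \citet{janz} analyse
ensemble sampling in linear bandits. \citet{ishfaq} obtain optimism for general
classes from perturbed regressions under an anti-concentration assumption. Our
bonuses need neither linearity nor anti-concentration. The telescoping of
$\log\Psi$ is the standard exponential-weights argument \citep{lw}. The new
ingredients are the set $\cT$, the bound on its depth, and weights that make a
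random member valid.

\paragraph{Eluder dimension and entropy.}
\citet{li} study the combinatorics of the eluder dimension, and \citet{hanneke}
relates it to covers of the class. The proof of Theorem~\ref{thm:entropy}
applies a similar pigeonhole idea to the domain. On that side, a witness appears
only when two critics are pinned to the same value. The wait for such a
collision produces the term $\sqrt d/\rho$.

\paragraph{Last-iterate convergence in CMDPs.}
The regularised dynamics are due to \citet{ding}. \citet{muller} and \citet{zuo}
combine them with tabular exploration, and \citet{lu} give further results on
last-iterate optimisation. \citet{tran} treat structured models using the
parametric actor of \citet{lin}. We use their contraction and regression results
as stated in Appendix~\ref{app:cmdp}.

\section{Proofs for Section~\ref{sec:entropy}}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(i) and (ii)]
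Partition $[0,1]$ into $\kappa$ intervals of length
$\gamma=1/\kappa\le\rho/(8\sqrt d)$. A maximal set with pairwise distances above
$\rho$ is a $\rho$-cover. It therefore suffices to bound the size of any finite
set $X_1$ with pairwise distances above $\rho$.

\emph{Thinning.}
Suppose that $X_j$ has at least two points. Choose $f_j\in\cF$ whose values at two
of them differ by more than $\rho$. Choose an interval containing $f_j(x)$ for as
many $x\in X_j$ as possible. Let $c_j$ be its midpoint, let $X_{j+1}$ be the set
of those points, and put $e_j=f_j-c_j$. One of the two chosen points, which we
call $x_j$, satisfies $|e_j(x_j)|>\rho/2$. Thus
\[
x_j\in X_j\setminus X_{j+1},\qquad
|e_j|\le\gamma/2\ \text{ on }X_{j+1},\qquad
|X_{j+1}|\ge|X_j|/\kappa .
\]
The process reaches a single point after some number $T$ of steps, and
$|X_1|\le\kappa^T$.

Call step $j$ \emph{witnessed} if some $g_j\in\cG$ has $|g_j(x_j)|>\rho/8$ and
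$|g_j|\le\gamma$ on $X_{j+1}$. At most $d$ steps are witnessed. Otherwise, list
the points of $d+1$ witnessed steps in decreasing order of index. Each $x_j$ then
has at most $d$ predecessors, all in $X_{j+1}$. Since $d\gamma^2\le(\rho/8)^2$,
this is a $(\rho/8)$-eluder sequence of length $d+1$, a contradiction.

\emph{General classes.}
Suppose that $c_j=c_i$ for some $i<j$. Since $X_j\subseteq X_{i+1}$, we have
$|e_i|\le\gamma/2$ on $X_j$. Hence $g_j=f_j-f_i=e_j-e_i$ witnesses step $j$. At
most $\kappa$ steps use a midpoint for the first time, so $T\le d+\kappa$.

\emph{Star-shaped classes.}
Before thinning, pass to a subset of $X_1$ on which $f_0$ lies in one interval.
This loses at most a factor $\kappa$. Let $c_0$ be the midpoint of that interval,
put $e_0=f_0-c_0$, and write $c_j-c_0=n_j\gamma$. Each $n_j$ is an integer with
$|n_j|<\kappa$, and $n_0=0$.

Suppose that $n_j=2\theta n_i$ for some $0\le i<j$ and $\theta\in[0,1]$. Then
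\[
g_j=\bigl[f_0+\tfrac12(f_j-f_0)\bigr]-\bigl[f_0+\theta(f_i-f_0)\bigr]
=\tfrac12e_j-\theta e_i+(\theta-\tfrac12)e_0
\]
belongs to $\cG$. On $X_j$, the last two terms together have absolute value at
most $3\gamma/4$. So $|g_j|\le\gamma$ on $X_{j+1}$ and
$|g_j(x_j)|>\rho/4-3\gamma/4>\rho/8$, and step $j$ is witnessed.

At any other step, $n_j\ne0$ and $|n_j|$ exceeds twice every earlier $|n_i|$ of
the same sign. There are at most $1+\log_2\kappa$ such steps for each sign. Hence
$T\le d+2+2\log_2\kappa$, and restoring the initial factor $\kappa$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(iii) and (iv)]
We use one observation twice. Suppose that every $g\in\cG$ satisfies
$\sup|g|\le a\inf|g|$ for an integer $a$. The last witness of a $t$-eluder
sequence of length $n$ then gives $(n-1)g(x_n)^2/a^2\le t^2<g(x_n)^2$. So the
eluder dimension is at most $a^2$ at every scale.

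\emph{The term $\sqrt d/\rho$.}
Put $k=\lfloor(\sqrt d-1)/2\rfloor\ge\sqrt d/5$,
$m=\lfloor1/(6\rho)\rfloor\ge1/(12\rho)$ and $\gamma=3\rho/k$. Let
$\cX=\{0,1\}^{m\times k}$ and define
\[
f_{u,v}(x)=(2uk+kx_{u,v}+v)\,\gamma,\qquad 0\le u<m,\quad 0\le v<k .
\]
These values lie in $[0,1]$. The integer in parentheses determines $(u,v)$, so
two distinct functions differ by at least $\gamma$ at every point. Each function
varies by $k\gamma$ over $\cX$. Every nonzero $g\in\cG$ therefore satisfies
\[
\sup|g|\le\inf|g|+2k\gamma\le(2k+1)\inf|g| ,
\]
and the eluder dimension is at most $(2k+1)^2\le d$. Distinct points are at
distance $3\rho>2\rho$, so
$\hX(\rho)=mk\log2\ge\frac{\log2}{60}\sqrt d/\rho$.

\emph{The term $d$.}
Take the parities $x\mapsto\langle\theta,x\rangle\in\{0,1\}$ on
$\cX=\mathbb F_2^d$. Every difference has values in $\{0,\pm1\}$, and its zero set
is a subspace. Each point of an eluder sequence is thus outside the span of its
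predecessors, so the eluder dimension is at most $d$. Here $\hX(\rho)=d\log2$.
Taking the better of the two classes proves (iii).

\emph{One class for all scales.}
Let $\cX$ be the set of continuous piecewise linear maps
$\sigma:[0,1]\to[0,1]$ with $\sigma(0)=0$ and slopes in $[1/2,1]$. Put
$f_\theta(\sigma)=\sigma(\theta)$ for $\theta\in[0,1]$. Then
\[
|\theta-\theta'|/2\le|f_\theta-f_{\theta'}|\le|\theta-\theta'|
\]
everywhere, which gives the bounds on the eluder dimension and the critic cover.
Take $\lfloor1/(12\rho)\rfloor$ consecutive intervals of length $12\rho$. On the
two halves of each, use the slopes $(1/2,1)$ or $(1,1/2)$, and use slope $1$ on
the remainder of $[0,1]$. Two different choices differ by $3\rho$ at the midpoint
of some interval. This proves (iv).
\end{proof}

\section{Proofs for Section~\ref{sec:master}}

\subsection{Depth and the potential}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
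Let $(g_1,\dots,g_m)$ be admissible. Since $|g_j|\le1$, there are points $x_j$
with
\[
g_j(x_j)^2>\rho^2+8\sum_{i<j}g_i(x_j)^2 .
\]
Each $|g_j(x_j)|$ lies in $(t,2t]$ for some $t=2^a\rho$, where $a$ is an integer
with $0\le a<\lceil\log_2(1/\rho)\rceil$. Fix $t$ and let $J$ be the
corresponding set of indices. For $j\in J$ we have
$\sum_{i<j}g_i(x_j)^2\le t^2/2$. Summing over $j$ and exchanging the sums gives
\[
\sum_{i\in J}\ \sum_{j\in J,\,j>i}g_i(x_j)^2\le|J|\,t^2/2 .
\]
The inner sum is therefore at most $t^2$ for at least half of the indices
$i\in J$. Their points, in decreasing order of index, form a $t$-eluder sequence.
Hence $|J|\le2d$, and summing over $t$ gives $m\le D$.

For the second claim, start with the empty list. Append a member of $\mathcal C$
that escapes the current list for as long as one exists. By the first claim,
this stops within $D$ steps. The argument did not use finiteness of $\cF$.
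\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
\emph{Size and validity.}
Lemma~\ref{lem:depth} gives $|\cT|\le(1+|\cG|)^D\le e^{2D\ell}$. For every
$E\in\cT$ that is invalid for $Z$, choose $g_E$ that escapes $E$ and has
$\|g_E\|_Z^2\le\alpha$. The list $(E,g_E)$ is admissible, and its weight is at
least $e\cdot\mathrm{wt}_Z(E)$. The map $E\mapsto(E,g_E)$ is injective, because
deleting the last entry recovers $E$. Therefore
\[
e\sum_{E\text{ invalid}}\mathrm{wt}_Z(E)\le\Psi(Z).
\]
This proves (i), and it shows that $q_Z\le c\,p_Z$ with $c=e/(e-1)$.

\emph{Cumulative cost.}
Adding a point $x$ to $Z$ multiplies the weight of $E$ by $e^{-s_E(x)}$. Since
$e^{-s}\le1-\min\{1,s\}/c$ for $s\ge0$,
\[
\frac{\Psi(Z\cup\{x\})}{\Psi(Z)}=\E_{p_Z}\bigl[e^{-s_E(x)}\bigr]
\le\exp\Bigl(-\frac1c\,\E_{p_Z}\min\{1,s_E(x)\}\Bigr).
\]
Write $\bar b_Z(x)^2=\E_{q_Z}[b_E(x)^2]$. Using
$b_E^2\le\rho^2+8\min\{1,s_E\}$, $q_Z\le c\,p_Z$ and $8c^2<21$, we obtain
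\begin{equation}
\bar b_Z(x)^2\le\rho^2+21\log\frac{\Psi(Z)}{\Psi(Z\cup\{x\})}.
\label{eq:onestep}
\end{equation}
The empty ensemble always has weight one, so $\Psi(Z)\ge1$. Also
$\Psi(\varnothing)\le|\cT|e^{D(\alpha+1)}\le e^{\Xi}$. Summing
\eqref{eq:onestep} along the sequence proves (ii).

\emph{Deterministic version.}
Fix $Z$. Call $g\in\cG$ \emph{frequent} if, with probability at least $1/2$, it
does not escape $E\sim q_Z$. A frequent $g$ satisfies $g^2\le2\bar b_Z^2$
everywhere.

Draw $n=\lceil3\ell\rceil$ independent ensembles from $q_Z$. The probability
that some infrequent $g$ escapes none of them is at most
$e^{2\ell}2^{-n}<1$. Fix a tuple $E_1,\dots,E_n$ of valid ensembles for which this
does not happen, and define
\[
b_Z^\dagger(x)=\max\{|g(x)|:g\in\cG\text{ escapes none of }E_1,\dots,E_n\}.
\]
Then $w_Z\le b_Z^\dagger\le\sqrt2\,\bar b_Z$, so validity holds and the cost bound
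follows from (ii). The function $b_Z^\dagger$ is determined by a member of
$\cT^n$, and $\log|\cT^n|\le2D\ell n\le8D\ell^2$.
\end{proof}

\subsection{Width certificates}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
If $U\in[0,1]$ has mean $y$, convexity gives
\begin{equation}
\E e^{U}\le e^{(e-1)y},\qquad \E e^{-U}\le e^{-(1-1/e)y}.
\label{eq:mgf}
\end{equation}

\emph{Fresh batch.}
Apply the second inequality to $g(x)^2$, then use Markov's inequality and a union
bound over $\cG$. With probability at least $1-\delta$, every $g\in\cG$ satisfies
\[
N\mu(g^2)\le2\bigl(\|g\|_Z^2+2\ell+\log(1/\delta)\bigr).
\]
Sum this over the at most $D$ entries of $E$ and use $b_E^2\le\rho^2+8s_E$.

\emph{Cumulative data.}
Put $W_k=\mu_k(b_{E_k}^2)$ and $U_k=\bar b_{Z_{k-1}}(x_k)^2$. Both lie in $[0,1]$.
Given the history before round $k$, both have mean
$Y_k=\mu_k(\bar b_{Z_{k-1}}^2)$. Iterating \eqref{eq:mgf} and applying Markov's
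inequality twice shows that, with probability at least $1-\delta$,
\[
\sum_kW_k\le(e-1)\sum_kY_k+\log\frac2\delta,\qquad
\Bigl(1-\frac1e\Bigr)\sum_kY_k\le\sum_kU_k+\log\frac2\delta .
\]
Hence $\sum_kW_k\le e\sum_kU_k+(e+1)\log(2/\delta)$. The bound
\eqref{eq:potential} controls $\sum_kU_k$ for every realised sequence, which
proves the claim.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cX=[m]\times\mathbb F_2^p$, viewed as $m$ blocks. Define
$f_{i,\theta}(i',v)=\mathbf1\{i=i'\}\langle\theta,v\rangle\in\{0,1\}$. This class
contains the zero function. As for parities, each point of an eluder sequence
lies outside the span of its predecessors in the same block. So the eluder
dimension is at most $mp=d$.

Draw a list $S$ of $n=d/2$ independent points, with $p/2$ of them uniform in each
block. Let $\mu_S$ be uniform on this list, and run the rule on i.i.d.\ draws
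from $\mu_S$. For an independent uniform index $k\in[K]$, the hypothesis gives
$\E\mu_S(b_k^2)\le1/4$. By Markov's inequality, with probability at least $1/2$
we have $b_k<1$ on at least half of the entries of $S$.

Call $b$ \emph{thin} if $\{b<1\}$ contains at most $2^{p/2}$ points of each block.
If $v$ is outside the span of the entries of $S$ in block $i$, some
$f_{i,\theta}$ vanishes on $S$ and equals $1$ at $(i,v)$. Validity then forces
$b_k(i,v)\ge1$. Thus $b_k$ is always thin.

For a fixed thin $b$, each entry of $S$ falls in $\{b<1\}$ with probability at
most $2^{-p/2}$. At least half of the entries do so with probability at most
$2^n2^{-np/4}$. A union bound over the thin members of $\cW$ gives
\[
\tfrac12\le|\cW|\,2^{-n(p/4-1)}\le|\cW|\,2^{-dp/16},
\]
where the last step uses $p\ge8$.
\end{proof}

\section{Proofs for Section~\ref{sec:cmdp}}
\label{app:cmdp}

Let $f_{j,h}^k=y_{j,h}+P_hV_{j,h+1}^k$, which belongs to $\cF_{j,h}$ by
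Assumption~\ref{ass}(ii). Let $\mu_h^k$ be the law of $(s_h,a_h)$ under $\pi^k$.
Define
\[
\Delta_{j,h}^k=\min\{\widehat f_{j,h}^k+b_{j,h}^k,B_{j,h}\}-f_{j,h}^k,\qquad
\beta_k=\sum_{h=1}^H\mu_h^k\Bigl(\Delta_{r,h}^k
+\lambda_{\max}\sum_{i=1}^I\Delta_{u_i,h}^k+\tau\Delta_{\psi,h}^k\Bigr).
\]
By Bellman telescoping, $\sum_h\mu_h^k(\Delta_{j,h}^k)$ is the error of
$V_{j,1}^k(s_1)$. Suppose that every $\Delta_{j,h}^k$ is nonnegative. Since
$\lambda_{\max}\ge1$, the number $\beta_k$ then bounds both the error of the
scalarised value and the error of each utility value. Note also that
$1+I\lambda_{\max}+\tau L\le R$.

\subsection{Results used from earlier work}

The first lemma combines the master theorem of \citet[Section~3]{tran} with their
boundedness certificate (their Appendix~E), whose proof uses only the truncation
ranges. Their Appendix~C shows that Assumption~\ref{ass}(iii) implies the actor
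condition of the master theorem.

\begin{lemma}[Contraction; \citealp{tran}]
\label{lem:contraction}
Let Assumption~\ref{ass}(i) and (iii) hold, with $0<\tau\le1$ and
$0<\eta HR\le1/4$. On any run with $\Delta_{j,h}^k\ge0$ for all $j,h$ and $k<K$,
\[
\mathrm{Err}(\pi^K)\le H^{3/2}\sqrt{2\Phi}+\tau HL/\xi,
\]
where
\begin{equation}
\Phi=R^2e^{-\eta\tau(K-1)}+\frac{C\eta H^3R^2}{\tau}
+\eta R\sum_{k<K}(1-\eta\tau)^{K-1-k}\beta_k+\frac{H\eact}{\tau}.
\label{eq:Phi}
\end{equation}
\end{lemma}

\begin{lemma}[Uniform regression; {\citealp[Appendix~E]{tran}}]
\label{lem:regression}
Fix $j,h$ and $\nu'\in(0,1)$. Let $\cV$ be a class of functions with the range in
Assumption~\ref{ass}(ii), fixed before $M$ trajectories are collected, possibly
adaptively. With probability at least $1-\delta_0$, the following holds for all
$m\le M$ and $V\in\cV$. The least-squares fit $\widehat f_{V,m}$ on the first $m$
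stage-$h$ points $Z_m$ satisfies
\[
\|\widehat f_{V,m}-y_{j,h}-P_hV\|_{Z_m}^2
\le CB^2\log\frac{M\,\cN_\infty(\nu',\cF_{j,h})\,\cN_\infty(\nu',\cV)}{\delta_0}
+CMB\nu' .
\]
\end{lemma}

\subsection{Oracle certificates}

Put $\delta_0=\delta/(2KH(I+2))$ and $L_{\rm act}=(HR+\eact)/\tau$. Take $M=N$ in
the on-policy mode and $M=K$ in the off-policy mode. Define
\begin{equation}
\Gamma=D\ell+\log\frac{2M}{\delta_0}
+\mathbf1\{\text{off-policy}\}\,\da\log\Bigl(1+\frac{8L_{\rm act}}{\nu}\Bigr),
\qquad \alpha=C_1(\Gamma+M\nu).
\label{eq:alpha}
\end{equation}
Here $D=2d\lceil\log_2(1/\rho)\rceil$, and $C_1$ is a sufficiently large
universal constant. For each rescaled cover, the quantities in \eqref{eq:params}
are at most the present $d,\ell,D$.

\begin{lemma}[Ensemble policy-evaluation certificates]
\label{lem:oracle}
Let $0<\eta\tau\le1$. With probability at least $1-\delta$, every
$\Delta_{j,h}^k$ is nonnegative and
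\begin{align*}
\max_{k<K}\beta_k&=\tO\Bigl(RH^2\bigl(\sqrt{d^2\ell/N}+\rho\bigr)\Bigr)
&&\text{(on-policy)},\\
\sum_{k<K}\beta_k&=\tO\Bigl(RH^2\bigl(\sqrt{d(d\ell+\da)K}+K\rho\bigr)\Bigr)
&&\text{(off-policy)}.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Value classes.}
The function $V_{j,h}^k$ is determined by a member of $\cF_{j,h}$, an admissible
ensemble and the policy $\pi_h^k$. It is $1$-Lipschitz in the first of these, in
the sup norm. There are at most $e^{2D\ell}$ ensembles whatever the value of
$\alpha$, so \eqref{eq:alpha} is not circular. In the on-policy mode we condition
on the history before the batch, which fixes the policy.

In the off-policy mode we also cover the policies. Let $o_k$ be the largest value
of $\log(\pi_h^k(a\mid s)/\pi_h^k(a'\mid s))$. Since
$0\le Q_h^k+\tau\log\pi_h^k\le HR$, Assumption~\ref{ass}(iii) gives
\[
o_{k+1}\le(1-\eta\tau)o_k+\eta(HR+\eact),\qquad o_1=0 .
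\]
Hence $o_k\le L_{\rm act}$. After their mean over actions is subtracted, the
logits lie in a sup-norm ball of radius $L_{\rm act}$ in a space of dimension at
most $\da$. This ball has a $(\nu/4)$-cover of size at most
$(1+8L_{\rm act}/\nu)^{\da}$. A change of $t$ in the logits changes a softmax
distribution by at most $2t$ in $\ell_1$ norm and its entropy by at most
$2t\log|\cA|$. So rounding the logits changes $V_{j,h}^k$ by at most $B\nu$.

In both modes, $V_{j,h}^k$ therefore belongs to a class $\cV$ that is fixed before
the relevant data are collected and has
$\log\cN_\infty(2B\nu,\cV)\le3\Gamma$.

\emph{Optimism.}
Apply Lemma~\ref{lem:regression} with $\nu'=2B\nu<1$ and take a union bound. With
probability at least $1-\delta/2$, for all $k,j,h$,
\[
\|\widehat f_{j,h}^k-f_{j,h}^k\|_Z^2\le CB^2(\Gamma+M\nu),
\]
where $Z$ is the set of points used in the regression. Round both functions to
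the cover, and let $g$ be the difference of the rounded functions divided by $B$.
Then
\[
\|g\|_Z^2\le2C(\Gamma+M\nu)+8M\nu^2\le\alpha .
\]
The same bound holds without the newest point. Validity gives $|g|\le b_E$ in
either mode, so $|\widehat f_{j,h}^k-f_{j,h}^k|\le b_{j,h}^k$ by
\eqref{eq:bonus}. As $f_{j,h}^k\le B_{j,h}$, we conclude that
\begin{equation}
0\le\Delta_{j,h}^k\le2B(b_E+2\nu).
\label{eq:residual}
\end{equation}

\emph{Consistency.}
The choice $\nu=\rho^2/d$ gives $D\alpha=\tO(d\Gamma+M\rho^2)$. In the on-policy
mode, Corollary~\ref{cor:cert}(i) and Jensen's inequality give, for each $k,j,h$,
\[
\mu_h^k(b_E)=\tO\bigl(\sqrt{d\Gamma/N}+\rho\bigr).
\]
In the off-policy mode, $\pi^k$ is determined before the $k$-th trajectory and
the $k$-th ensembles are drawn. Corollary~\ref{cor:cert}(ii) and Cauchy--Schwarz
then give, for each $j,h$,
\[
\sum_{k<K}\mu_h^k(b_{E_k})
\le\Bigl(K\sum_{k<K}\mu_h^k(b_{E_k}^2)\Bigr)^{1/2}
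=\tO\bigl(\sqrt{d\Gamma K}+K\rho\bigr).
\]
At confidence level $\delta_0$ each, these bounds fail with total probability at
most $\delta/2$. Substitute them and \eqref{eq:residual} into the definition of
$\beta_k$. There are $H$ stages, the component weights sum to at most $R$, and
$B=HL$. This gives the stated bounds.
\end{proof}

\subsection{Proof of the last-iterate guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:cmdp}]
Take $\alpha$ from \eqref{eq:alpha} and
$K=1+\lceil\log(eH^3R^2/\epsilon^2)/(\eta\tau)\rceil$, with
\begin{align*}
\eta&=\frac{\tau\epsilon^2}{R^2H^6},\qquad
N=\Bigl\lceil\frac{d^2\ell\,R^4H^{10}}{\tau^2\epsilon^4}\Bigr\rceil
&&\text{(on-policy)},\\
\eta&=\frac{\tau\epsilon^4}{d(d\ell+\da)R^4H^{10}}
&&\text{(off-policy)}.
\end{align*}
In both modes $\eta\le\tau\epsilon^2/(R^2H^6)$. Since $R\ge4$, the stepsize
conditions of Lemmas~\ref{lem:contraction} and~\ref{lem:oracle} hold. We work on
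the event of Lemma~\ref{lem:oracle}.

\emph{Potential control.}
The first two terms of \eqref{eq:Phi} are $O(\epsilon^2/H^3)$. In the on-policy
mode, the third term is at most
\[
\frac R\tau\max_{k<K}\beta_k
=\tO\Bigl(\frac{R^2H^2}{\tau}\bigl(\sqrt{d^2\ell/N}+\rho\bigr)\Bigr)
=\tO(\epsilon^2/H^3).
\]
In the off-policy mode, $\eta K=\tO(1/\tau)$, so it is at most
\[
\eta R\sum_{k<K}\beta_k
=\tO\Bigl(R^2H^2\Bigl(\sqrt{\frac{d(d\ell+\da)\eta}{\tau}}
+\frac\rho\tau\Bigr)\Bigr)=\tO(\epsilon^2/H^3).
\]

\emph{Temperature and sample count.}
Lemma~\ref{lem:contraction} now gives
\[
\mathrm{Err}(\pi^K)=\tO\Bigl(\epsilon+\frac{\tau H}{\xi}
+H^2\sqrt{\eact/\tau}\Bigr).
\]
If the cap in \eqref{eq:tau} is inactive, substituting $\tau$ gives the claimed
error. If it is active, then $H^{5/3}\xi^{-1/3}\eact^{1/3}\ge H$, and the claim
holds because $\mathrm{Err}\le H$. The episode counts follow from
$K=\tO(1/(\eta\tau))$ and $R=\tO(IH/\xi)$.
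\end{proof}

\end{document}
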